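# The Lifetime of Global Knowledge: Nearly Tight Round Complexity of Stable Aggregation for Finding Local Minima in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods let workers train on their own between broadcasts of global knowledge. We determine how much training one broadcast can support. We consider non-convex losses with initial gap $\Delta$, $L$-Lipschitz gradient and $Q$-Lipschitz Hessian. Workers are identically distributed, gradient noise is isotropic Gaussian, and the goal is an $\epsilon$-approximate second-order stationary point. We study *stable* protocols, in which no single worker's randomness dominates the broadcasts. Examples are user-level private aggregation and slightly perturbed averaging of many clipped updates.

Suppose that the dimension exceeds each worker's gradient budget by a factor polynomial in the problem and stability parameters, and that $L/\sqrt{Q\epsilon}$ is at least polylogarithmic. We prove that every stable protocol then needs $\tilde\Omega(\Delta\sqrt Q\,\epsilon^{-3/2})$ rounds. This holds for arbitrary local optimizers and messages, even when each worker could solve the problem alone. With enough workers, a randomly weighted version of Local SGD matches the bound up to logarithms. When the budget instead exceeds the dimension by a polynomial factor, one stable round suffices.

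## Introduction

In distributed machine learning, local methods save communication by merging the workers' models only occasionally (McMahan et al. 2017). On non-convex losses, merging can fail. Runs that start together may separate under their own gradient noise, and their average may be a poor model (Frankle et al. 2020).

A common remedy is to guide local training with shared information, as in EASGD (Zhang, Choromanska, and LeCun 2015) and SlowMo (Wang et al. 2019). Ye et al. (2025) call this information *global knowledge*. Their method, AdaGK-SGD, uses it to escape saddle points and to steer workers toward a common convergence point. It stops using a broadcast once that broadcast has passed its *maximum lifetime*. Their aim is guidance throughout training at no extra communication cost.

Another remedy is to give up merging. Murata and Suzuki (2021, 2022) continue from the model of one randomly chosen worker. As heterogeneity vanishes and local budgets grow, they find approximate local minima in $\tilde O(1)$ rounds. This option is unavailable when the server may see only a noisy average or must protect individual workers. We therefore ask: *if the global model cannot be copied from one worker, how long can global knowledge of any kind remain useful?*

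## More Related Works and the Novelty

**Lower bounds for distributed optimization.** Algorithm-independent round bounds rely on workers having different losses (Arjevani and Shamir 2015) or too few gradients to succeed alone (Woodworth et al. 2021). Other bounds concern a specific method (Glasgow, Yuan, and Ma 2022; Patel et al. 2026). Dagan and Feldman (2020) show that interaction is needed under local privacy, with one example per user.

The rate $\epsilon^{-3/2}$ is the iteration complexity of cubic Newton (Nesterov and Polyak 2006). Carmon et al. (2020) prove it optimal for sequential oracle calls. We use their idea of a gated chain. In their chain, however, all workers discover the same hidden vectors, so their discoveries can be merged.

**Stability and replicability.** Our stability condition is a form of approximate max-information (Dwork et al. 2015). One step of our proof adapts fingerprinting (Bun, Ullman, and Vadhan 2014). It is known that making independent runs agree on a high-dimensional mean is costly (Bun et al. 2023; Hopkins et al. 2024). Our one-round protocol follows the correlated-sampling approach of Ghazi, Kumar, and Manurangsi (2021).

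**Local methods with second-order behavior.** Bullins et al. (2021) implement convex Newton steps by local training. Our upper bound uses the coupling argument of Jin et al. (2021) and weights resembling the wild bootstrap (Wu 1986).

Our main new ingredient is a smooth loss that turns a tiny, unavoidable disagreement between workers into independent optimization problems, again after every broadcast. To our knowledge, it gives the first nearly tight round bound for all stable protocols in a regime where one worker can succeed alone.

## Contributions

All results assume Lipschitz gradient and Hessian, identical workers and isotropic Gaussian noise. They concern approximate second-order stationarity. Write $T=\Delta\sqrt Q\,\epsilon^{-3/2}$.

- **A limit on all forms of guidance.** Under the dimension and smoothness conditions in Equation 3, every stable protocol needs $\tilde\Omega(T)$ rounds. The number of workers enters only through logarithms (Theorem 1).
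- **A matching method.** Moment-Matched Local SGD uses $\tilde O(T)$ rounds, each with one noisy sum of vectors of length $2d+1$. With enough workers, it belongs to the class covered by the lower bound (Theorem 2).
- **A transition governed by dimension.** With a local budget of $d$ times a polynomial in the other parameters, a shared seed guides the whole run and one stable round suffices (Theorem 3).

## Preliminaries

Norms are Euclidean for vectors and operator norms for matrices and higher derivatives. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides fixed powers of the logarithm $\iota$ in Equation 1.

### Problem Definition and Assumptions

There are $N$ workers with a common loss $F:\mathbb R^d\to\mathbb R$.

**Assumption 1** (Smoothness). *The gradient of $F$ is $L$-Lipschitz, its Hessian is $Q$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

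**Assumption 2** (Gradient noise). *A query at $x$ returns $\nabla F(x)+\zeta$, with fresh $\zeta\sim\mathcal N(0,\sigma^2I/d)$ and $\sigma>0$.*

A point $x$ is an *$\epsilon$-local minimum* if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\sqrt{Q\epsilon}\,I$. Put

$$T=\frac{\Delta\sqrt Q}{\epsilon^{3/2}},\quad \kappa=\frac{L}{\sqrt{Q\epsilon}},\quad \nu=\frac\sigma\epsilon,\quad \iota=\log\big(2dNT\kappa(\nu+\nu^{-1})\big),\tag{1}$$

and assume $T,\kappa\ge1$.

A *protocol* starts with a shared random seed and has $R$ rounds. In each round, a worker chooses queries from its own coins, its earlier answers and the earlier broadcasts. It makes at most $K$ queries in total. At the end of the round, the server may see everything the workers have seen, and it broadcasts an arbitrary randomized message. The last broadcast contains the output. Computation and message length are unrestricted.

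Let $\Pi$ consist of the seed and all broadcasts. Let $\xi_i$ consist of worker $i$'s oracle noise and private coins.

**Definition 1** (Stability). *A protocol is $\beta$-stable, for $\beta\ge0$, if for every admissible $F$, worker $i$ and event $E$,*

$$\Pr[(\xi_i,\xi_{-i},\Pi)\in E]\le e^\beta\Pr[(\tilde\xi_i,\xi_{-i},\Pi)\in E]+\frac1{10N},\tag{2}$$

*where $\tilde\xi_i$ is a copy of $\xi_i$ independent of the run.*

Equation 2 holds if the server is $(\beta,1/(10N))$-differentially private with respect to each worker's reports. We also allow $\beta$ to be far larger than in privacy applications.

**Lemma 1.** *Suppose that in each round the server sees only a sum of one vector per worker, each of norm at most $D$, plus fresh $\mathcal N(0,v^2I/d)$ noise. Then the protocol is stable with $\beta=4RdD^2/v^2+\log(10N)$.*

*Proof.* Each sum has sensitivity $2D$. The $R$ Gaussian mechanisms compose to $\rho$-zero-concentrated privacy with $\rho=2RdD^2/v^2$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy (Bun and Steinke 2016). Take $\delta=1/(10N)$. ∎

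For an average of clipped updates, $D$ is proportional to $1/N$. Lemma 1 thus covers clipped and perturbed versions of Local SGD, EASGD, SlowMo and AdaGK-SGD, with any local state and any lifetime rule.

**Definition 2** (Maximum lifetime). *Let $R^*$ be the fewest rounds in which a $\beta$-stable protocol with budget $K$ finds an $\epsilon$-local minimum of every admissible $F$ with probability at least $1/2$. The maximum lifetime of global knowledge is $\mathcal M=T/R^*$.*

Thus $\mathcal M$ is the descent that one broadcast can support, in units of $\epsilon^{3/2}/\sqrt Q$.

## Moment-Matched Local SGD

Rescale so that $Q=\epsilon=1$. Then $L=\kappa$, $\Delta=T$ and $\sigma=\nu$. Choose a small constant $c_0$, then a large constant $C$, and set

$$\eta=\frac1\kappa,\quad\tau=\lceil C\kappa\iota\rceil,\quad\vartheta=\eta\tau,\quad\varrho=\frac{c_0}\vartheta,\quad\delta=\frac{\varrho^2}\vartheta,\quad B=\lceil\nu^2\vartheta^6\rceil,\quad v=\frac\varrho{\kappa\vartheta}.$$

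> **Algorithm 1.** Start at $z=0$. Repeat for at most $R=\lceil200T/\delta\rceil$ rounds, returning $0$ if no round stops.
>
> 1. Each worker runs up to $\tau$ steps $x_{t+1}=x_t-\eta g_t$ from $x_0=z$, where $g_t$ averages $B$ answers at $x_t$.
> 2. If $\sum_t\eta\|g_t\|^2$ reaches $\delta$, the worker shortens its last step so that $\sum_t\eta_t\|g_t\|^2=\delta$ and *expires*. Its displacement is $s_i$.
> 3. Otherwise it *settles*, with $s_i=x_t-z$ for the $t$ minimizing $\|g_t\|$.
> 4. Take fresh uniform signs $\omega_i$ from the seed, with mean $\bar\omega$. Put $w_i=1/N+(\omega_i-\bar\omega)/\sqrt N$.
> 5. An expired worker contributes $(w_is_i,0,0)$, and a settled worker contributes $(0,s_i/N,\varrho/N)$. Write the sum plus $\mathcal N(0,v^2I/d)$ noise as $(s,s',\varrho\hat\pi)$.
> 6. If $\hat\pi\ge1/2$, return $z+s'/\hat\pi$. Otherwise set $z\leftarrow z+s$.

The weights satisfy $\mathbb Ew_i=1/N$ and $\mathbb E[ww^T]=I/N$. The merged step therefore has the same first two moments as the step of a randomly chosen worker. In particular, opposite escapes from a saddle do not cancel. Yet no weight exceeds $3/\sqrt N$ in magnitude.

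## The Round Complexity of Stable Aggregation

The proofs are in the Appendix.

### High-Dimensional Scenario

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, suppose that*

$$\kappa\ge C\iota^C,\qquad d\ge C\iota^C(1+\beta)KT^2\max\{1,\nu^{-2}\}.\tag{3}$$

*If a $\beta$-stable protocol finds an $\epsilon$-local minimum of every admissible loss with probability at least $1/2$, then $R\ge\lfloor T/(C\iota^C)\rfloor$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every $d$ and $N$, Algorithm 1 returns an $\epsilon$-local minimum with probability at least $0.89$. It is $\beta$-stable, and*

$$R=O(T\iota^3),\qquad K=\tilde O\big(T\kappa(1+\nu^2)\big),\qquad\beta=\tilde O\big(1+dT\kappa^2/N\big).$$

### Low-Dimensional Scenario

**Theorem 3.** *Under Assumptions 1 and 2, if $N\ge50$, a $1$-stable protocol finds an $\epsilon$-local minimum with probability at least $3/4$ in one round, with $K=\tilde O(T\kappa+dT^3\kappa^3\nu^2)$.*

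### Lifetime Comparison

Suppose that $\kappa\ge C\iota^C$ and $d,N\ge C\iota^CT^4\kappa^3\max\{\nu^2,\nu^{-2}\}$, for a large enough $C$. Then the parameters in Theorem 2 satisfy Equation 3, so

$$R^*=\tilde\Theta\big(\Delta\sqrt Q\,\epsilon^{-3/2}\big),\qquad\mathcal M=\tilde\Theta(1).$$

This remains true for all larger $K$ and $\beta$ that satisfy Equation 3. In this range, no guidance rule improves on $\tilde O(\kappa)$ plain local steps per round by more than logarithmic factors.

Neither of the two main hypotheses can be dropped. Without stability, one worker can run Algorithm 1 alone, and the server can copy its output in one round. With the budget of Theorem 3, the lifetime is the whole run, $\mathcal M=T$. For $\sigma\le\epsilon$ and polylogarithmic $\beta$, the transition therefore occurs at $K\approx d\sigma^2/\epsilon^2$, up to factors polynomial in $T$, $\kappa$ and $\iota$.

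## Conclusion

Under Assumptions 1 and 2 and Equation 3, a stable broadcast supports only polylogarithmically many cubic-Newton steps' worth of descent in the worst case. Moment-matched averaging attains this limit with enough workers.

The lower bound needs second-order stationarity, and we do not prove it for small gradients alone. It does not cover exact averaging with unrestricted local rules, which can simulate copying a worker. The logarithmic powers are large, the transition is located only up to polynomial factors, and we claim no linear speedup in gradient evaluations.

## Appendix A: Proof of Theorem 1

The hard loss has $J$ levels. To pass a level, a worker estimates a hidden vector and commits to its estimate at very high precision. The committed value selects the hidden vector of the next level. We show that, beyond the levels already made public, different workers commit to different values. A stable broadcast then advances at most one level.

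We use two standard Gaussian facts (Vershynin 2018).

- **(G1)** Let a centered Gaussian process be indexed by a subset of a constant-radius ball in $\mathbb R^n$. If its standard deviation and its $L^2$-Lipschitz constant are at most $s$, its absolute supremum exceeds $Cs\sqrt{n+u}$ with probability at most $e^{-u}$.
- **(G2)** Fix $\gamma>0$. An $n\times k$ matrix with independent $\mathcal N(0,1/n)$ entries and $n\ge C_\gamma k$ has all singular values in $[1-\gamma,1+\gamma]$, except with probability $2e^{-c_\gamma n}$.

### Parameters

Take $m=\lceil C\iota\rceil$ so that $h=2^{m/2}\ge(10dN)^{20}$. Take $\Lambda=Cm^7$ with a large constant, and put

$$J=\Big\lfloor\frac T{4(m+1)\Lambda^{11}}\Big\rfloor,\quad p=\Big\lfloor\frac d{CJm^2}\Big\rfloor,\quad\mu=\beta+10\log(10dN),\quad\sigma_0=\frac\nu{\Lambda^7},\quad\varsigma=\frac{\sigma_0}{\sqrt d}.$$

We may assume $J\ge1$, and we prove $R\ge J$. Choose the constant in Equation 3 last. Then $J,K,\Lambda,1/\sigma_0\le d$, $p\ge CK\iota$, $\kappa\ge\Lambda^4$, and

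$$\chi:=\frac{K\Lambda^2\mu d}{p^2\min\{1,\sigma_0^2\}}$$

is smaller than any prescribed constant.

We construct $F_0$ with gap at most $4J(m+1)$ and with second and third derivatives bounded by $\Lambda$. Then

$$F(x)=\Lambda^{11}\epsilon^{3/2}Q^{-1/2}F_0\big(\Lambda^{-4}\sqrt{Q/\epsilon}\,x\big)$$

satisfies Assumption 1. In the units of $F_0$, the noise is $\mathcal N(0,\varsigma^2I)$, and the goal is

$$\|\nabla F_0(x)\|\le\Lambda^{-7},\qquad\nabla^2F_0(x)\succeq-\Lambda^{-3}I.\tag{4}$$

### High-Precision Commitments

**Lemma 2.** *For $q=Cpm$, there is a smooth $Z:\mathbb R^p\to\mathbb R^q$ such that, on the ball of radius $2^{m+2}$, $\|DZ^TDZ-I\|\le1/8$ and $\|D^lZ\|\le C_1$ for $0\le l\le4$. Here $C_1\ge1$ is absolute.*

*Proof.* Let the coordinates of $Z$ be independent centered Gaussian fields with covariance $e^{-\|y-y'\|^2/2}/q$. Apply (G1) to $\langle w,D^lZ(y)[v_1,\dots,v_l]\rangle$, where $w,v_1,\dots,v_l$ are unit vectors and $y$ ranges over a unit ball. Here $s=C/\sqrt q$ and $n\le q+5p$. A union bound over $e^{Cpm}$ unit balls gives the derivative bounds with probability at least $3/4$. The constant $C_1$ is the same for all $q\ge pm$.

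At a fixed point, $DZ$ has independent $\mathcal N(0,1/q)$ entries. By (G2), with probability at least $3/4$, we have $\|DZ^TDZ-I\|\le1/16$ on a net of small constant mesh and size $e^{Cpm}$. The derivative bounds extend this to $1/8$ on the whole ball. ∎

Fix this $Z$. Let $r=1/(100C_1)$ and $\psi(y)=y/\sqrt{1+\|y\|^2}$. Level $j\in\{1,\dots,J\}$ has blocks $y_j\in\mathbb R^p$ and $u_{j,1},\dots,u_{j,m}\in\mathbb R^q$. Define

$$c_{j,0}=\psi(y_j),\qquad e_{j,k}=u_{j,k}-Z(2c_{j,k-1}),\qquad c_{j,k}=2c_{j,k-1}+DZ(2c_{j,k-1})^Te_{j,k}.$$

The *label* of level $j$ is $a_j=2^{-m}c_{j,m}$, and $a_0=0$.

**Lemma 3.** *If $\|e_{j,1}\|,\dots,\|e_{j,k}\|\le r$, then $\|2^{-k}c_{j,k}-\psi(y_j)\|\le2r$, and the derivatives of $c_{j,k}$ of orders $1,2,3$ are bounded by $C$.*

*Proof.* Step $k$ changes $2^{-k}c_{j,k}$ by at most $2^{1-k}r$. Inductively, this proves the first claim and keeps all arguments of $Z$ in the ball of Lemma 2.

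The recursion map $(c,u)\mapsto2c+DZ(2c)^T(u-Z(2c))$ has bounded derivatives of orders $1,2,3$ at these points. Its derivative in $c$ has norm at most $2\|I-DZ^TDZ\|+2C_1r\le1/2$. By the chain rule, $\|D^lc_{j,k}\|$ is at most $\frac12\|D^lc_{j,k-1}\|$ plus a fixed polynomial in the lower-order derivative bounds. Induct on $l$ and sum the geometric series. ∎

### The Hard Loss

Fix a smooth $\varphi$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\varphi(t-n)^2=1$. For $n\in\mathbb Z^p$ and $b\in\mathbb R^p$, set

$$\phi_n(b)=\prod_{l=1}^p\varphi(hb_l-n_l),\qquad\Theta_j(b)=G_j\phi(b)=\sum_n\phi_n(b)G_{j,n},$$

where the $G_{j,n}\sim\mathcal N(0,I_p/p)$ are independent. Then $\|\phi(b)\|=1$. The vectors $\phi(b)$ and $\phi(b')$ have disjoint supports if $\|b-b'\|>\ell:=2\sqrt p/h$.

Call the fields *regular* if $\|D^l\Theta_j\|\le d^4h^l$ on the ball of radius 2, for all $j$ and $l\le3$. This has probability at least $0.99$. Indeed, in the variable $hb$, each scalar partial derivative satisfies (G1) with $s=C$, by the product form of $\phi$. Take a union bound over $e^{Cpm}$ unit balls and $CJp^4$ partial derivatives.

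Put $e_{j,0}=y_j-\psi(\Theta_j(a_{j-1}))$. We say that a point

- *codes* level $j$ if $\|e_{j,k}\|\le r$ for $1\le k\le m$;
- *holds* level $j$ if it codes level $j-1$ and $\|e_{j,0}\|\le2r$;
- *completes* level $j$ if it codes and holds it.

Every point codes, holds and completes level 0. A coded label has norm less than 2.

List the blocks in the order $y_1,u_{1,1},\dots,u_{1,m},y_2,\dots$ as $x_1,\dots,x_M$, where $M=J(m+1)$. List their residuals as $e_1,\dots,e_M$. Each $x_n-e_n$ depends only on earlier blocks.

For a block $n$ in level $j$, its window $W_n$ runs from $u_{j-2,1}$ through block $n-1$. It starts at block 1 if $j\le2$. Thus $|W_n|<\bar m:=3m+3$ and $W_{n+1}\subseteq W_n\cup\{n\}$.

Let $\gamma_k:\mathbb R\to[0,1]$ be translates of one rescaled smooth step, equal to 1 for $t\le kr/\bar m$ and to 0 for $t\ge(k+1)r/\bar m$. Define gates

$$\Gamma_n=\prod_{n'\in W_n}\gamma_{n-n'}(\|e_{n'}\|).$$

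Since $\gamma_k(t)>0$ implies $\gamma_{k+1}(t)=1$,

$$\Gamma_n>0\ \text{ and }\ \|e_n\|\le r/\bar m\quad\Longrightarrow\quad\Gamma_{n+1}=1.\tag{5}$$

Let $V$ be a smooth convex radial function that vanishes up to radius $C_1+1$ and has slope 1 beyond radius $C_1+2$. Add one scalar switch $\alpha_n$ per block, and set

$$U_n=\tfrac12-\Gamma_n\big(1+e^{-\|e_n\|^2}\big),\qquad F_0=\sum_{n=1}^M\Big[(1+\cos\alpha_n)U_n+\tfrac18\sin^2\alpha_n+V(x_n)\Big].$$

This uses at most $d$ coordinates, and the others are ignored. From now on, $x$ includes the switches.

Let $f(x,\theta)$ be the same expression with each $\Theta_j(a_{j-1})$ replaced by a free variable $\theta_j$. Define

$$g(x)=\nabla_xf(x,\theta),\qquad A_j(x)=\partial_{\theta_j}\nabla_xf(x,\theta),$$

both evaluated at $\theta=(\Theta_k(a_{k-1}(x)))_k$.

**Lemma 4.** *For regular fields, $F_0(0)-\inf F_0\le4M$, the second and third derivatives of $F_0$ and $f$ are bounded by $\Lambda$, and*

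$$\|\nabla F_0-g\|\le d^7/h.\tag{6}$$

*Every point satisfying Equation 4 completes level $J$.*

*Proof.* The gap bound follows from $F_0(0)\le M$ and $F_0\ge-3M$.

Where level $j-1$ is coded, Lemma 3 bounds the first three derivatives of $a_{j-1}$ by $C/h^2$. Those of $\Theta_j(a_{j-1})$ are therefore at most $Cd^4/h$. On the support of $\Gamma_n$, all residuals in $U_n$ thus have bounded derivatives of orders $1,2,3$. Hence $\|D^lU_n\|\le Cm^{2l}$, for both $F_0$ and $f$. Each block and each $\theta_j$ occurs in $O(m)$ terms, which gives the bound $\Lambda$. Also, $\partial_{\theta_j}f$ has norm at most $\Lambda$ and vanishes unless level $j-1$ is coded. The chain rule gives Equation 6.

Now assume Equation 4. With $Y_n=\frac14\cos\alpha_n-U_n$,

$$\partial_{\alpha_n}F_0=Y_n\sin\alpha_n,\qquad\partial^2_{\alpha_n}F_0=Y_n\cos\alpha_n-\tfrac14\sin^2\alpha_n.$$

If $|\sin\alpha_n|\ge1/\Lambda$, then $|Y_n|\le\Lambda^{-6}$, and the second derivative is below $-\Lambda^{-3}$. So $|\sin\alpha_n|<1/\Lambda$ for every $n$.

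Call switch $n$ *on* if $\cos\alpha_n>0$, and *off* otherwise. The inequality $Y_n\cos\alpha_n\ge-\Lambda^{-3}$ gives two conclusions.

- If the switch is on, then $U_n\le0.3$, so $\Gamma_n\ge0.1$.
- If it is off, then $U_n\ge-0.3$, so $\Gamma_n<1$. Moreover, $1+\cos\alpha_n\le\Lambda^{-2}$.

Switch 1 is on because $\Gamma_1=1$. Let $n$ be the last switch that is on. Earlier terms do not involve $x_n$, and later terms contribute at most $1/\Lambda$ to the gradient in $x_n$. Hence

$$\big\|2(1+\cos\alpha_n)\Gamma_ne^{-\|e_n\|^2}e_n+\nabla V(x_n)\big\|\le2/\Lambda.$$

Since $\|x_n-e_n\|\le C_1$, the two vectors have nonnegative inner product. Each therefore has norm at most $2/\Lambda$. The second forces $\|x_n\|\le C_1+2$, and the first then forces $\|e_n\|\le C/\Lambda\le r/\bar m$.

If $n<M$, Equation 5 shows that switch $n+1$ is on, a contradiction. Thus $\Gamma_M>0$ and $\|e_M\|\le r$, so level $J$ is complete. ∎

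We also need the following property.

**Locality.** *If $x$ neither completes level $j-1$ nor holds level $j$, then every term involving $\theta_j$ has a gate that vanishes near $x$. This persists if $\theta_j$ moves by less than $r$.*

Indeed, the gate of $y_j$ requires level $j-1$ to be complete. Every other term involving $\theta_j$ has $e_{j,0}$ and $e_{j-1,1},\dots,e_{j-1,m}$ in its window.

### What the Workers Can Learn

Run the protocol on the random loss $F_0$. Treat the output as the only query of an extra worker 0, made in round $R+1$ and left unanswered. The *past* of a query consists of all queries in earlier rounds and the same worker's earlier queries.

Recursively, say that a query $x$ *reads* $\Theta_j$ at $b=a_{j-1}(x)$ if it codes level $j-1$ and one of the following is true:

- it holds level $j-1$;
- $b$ is within $\ell$ of a point at which $\Theta_j$ was read in its past.

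Consider the points at which $x$ and its past read $\Theta_j$, counted with multiplicity. Join two of them if their distance is at most $\ell$. The *cluster* of $x$ is the component containing $b$.

**Lemma 5.** *With probability at least $0.97$, the fields are regular and, for every query and level $j$:*

*(a) if the query holds level $j$, it reads $\Theta_j$;*

*(b) if it reads $\Theta_j$ at $b$ and its cluster has at most $2K$ points, then $\|\Theta_j(b)\|\ge1/2$.*

*Proof.* First replace $\nabla F_0$ by $g$ in the oracle. For regular fields, Equation 6 and the chain rule for relative entropy bound the divergence between the two runs by $NKd^{14}/(2h^2\varsigma^2)$. By Pinsker's inequality, their total variation distance is below $0.01$.

Next define an ideal run. Each query processes the levels in order. It treats an unread level as not held, and sets to zero the gate of every term involving an unread $\theta_j$. By locality, the ideal run equals the run with oracle $g$ unless (a) fails in the ideal run. It therefore suffices to bound the failure probability in the ideal run by $0.01$.

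Fix a query index and $j$. Condition on all noise, coins and other fields. The past of the query accesses $G_j$ only through adaptively chosen evaluations $G_j\phi(b')$.

Suppose that the query codes level $j-1$ but does not read $\Theta_j$. Then $\phi(b)$ is orthogonal to all these features. So $\Theta_j(b)$ is a fresh $\mathcal N(0,I/p)$ vector. Except with probability $Ce^{-cp}$, it has norm at least $1/2$ and satisfies $|\langle\Theta_j(b),y_j\rangle|\le\frac12\|\Theta_j(b)\|\|y_j\|$. These inequalities give $\|e_{j,0}\|>2r$, proving (a).

For (b), apply Gram–Schmidt to the features in the order read. The images under $G_j$ of the resulting orthonormal vectors are independent $\mathcal N(0,I/p)$ vectors. By (G2), every set of at most $2K$ of them has smallest singular value at least $1/2$, except with probability $2(NK+2)^{2K}e^{-cp}$. Features in different components are orthogonal. Hence $\phi(b)$ is a unit combination of the orthonormal vectors from its own cluster, which proves (b).

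Since $p\ge CK\iota$, a union bound over queries and levels finishes the proof. ∎

Let $x^1,x^2,\dots$ be worker $i$'s queries, with noises $\zeta^1,\zeta^2,\dots$. For $a\in\mathbb R^p$, define

$$S_{ij}(a)=\max_k\Big\|\sum_{s\le k}\langle\zeta^s,A_j(x^s)a\rangle\,\phi(a_{j-1}(x^s))\Big\|,\qquad\bar S=4\varsigma\Lambda\sqrt{K\mu},$$

and put $S_{0j}=0$. This statistic measures how strongly $a$ is correlated with worker $i$'s noise.

**Lemma 6.** *Fix regular fields. With probability at least $0.89$, we have $S_{ij}(a_j(x))\le\bar S$ for all $i,j$ and all queries $x$ that code level $j$ and are not made by worker $i$.*

*Proof.* Fix the broadcasts and a vector $a$ with $\|a\|\le2$. Run worker $i$ with fresh randomness. Each summand is a predictable unit vector $\phi$ times a conditionally centered Gaussian $X$ of variance at most $w=4\varsigma^2\Lambda^2$. For any vector $P$ and $0<\lambda<1/(2w)$,

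$$\mathbb Ee^{\lambda\|P+X\phi\|^2}\le(1-2\lambda w)^{-1/2}\exp\Big(\frac{\lambda\|P\|^2}{1-2\lambda w}\Big).$$

Iterate backward from $\lambda=1/(4Kw)$. Each step reduces $1/\lambda$ by $2w$, and the prefactors multiply to at most $\sqrt2$. Markov's inequality gives $\Pr[S_{ij}(a)>\bar S]\le\sqrt2Ke^{-\mu}$.

The queries of all other workers, including the output, are determined by $(\xi_{-i},\Pi)$. Worker $i$'s queries and noises are determined by $(\xi_i,\Pi)$. So failure for worker $i$ is an event of the form in Equation 2. Its probability is at most

$$e^\beta(NK+1)J\sqrt2Ke^{-\mu}+\frac1{10N}\le\frac{0.11}N.$$

Sum over $i$. ∎

**Lemma 7.** *Outside an event of probability $0.02$, the following holds whenever the conclusions of Lemma 5 hold. Suppose that a query $x$ of worker $i$ completes level $j$, and that its cluster for $\Theta_j$ involves at most one other worker $i'$. Then*

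$$S_{ij}(a_j(x))+S_{i'j}(a_j(x))>3\bar S,$$

*where the second term is zero if there is no such worker.*

*Proof.* Fix a query index and $j$, and condition on the coins and the other fields. The answers $O$ in the past of the query determine $x$, and hence $a=a_j(x)$ and $b=a_{j-1}(x)$. Restrict to those $O$ for which the query is made and codes levels $j-1$ and $j$.

Only finitely many coefficients of $G_j$ affect the loss. Let $\mathcal L(G_j,O)$ be their joint density with $O$. Put

$$t=24\mu/p,\qquad G_j^*=G_j-t\,a\,\phi(b)^T.$$

For fixed $O$, this is a translation. So $\mathcal L(G_j^*,O)/\mathcal L(G_j,O)$ has expectation at most 1 on the restricted event. With probability at least $0.99$, its logarithm is at most $\mu$ for all queries and levels. With probability at least $0.99$, every noise vector has norm at most $2\sigma_0$. Assume both events.

For a past query $x'$ with noise $\zeta'$, let $D'$ be the change in $\nabla F_0(x')$ caused by the translation. The Gaussian densities give

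$$\mu\ge pt\langle a,\Theta_j(b)\rangle-\frac{pt^2\|a\|^2}2+\frac1{\varsigma^2}\sum_{x'}\Big(\langle\zeta',D'\rangle-\frac{\|D'\|^2}2\Big).\tag{7}$$

The cluster has at most $2K$ points, so $\theta=\Theta_j(b)$ has norm at least $1/2$. Completion and Lemma 3 give $\|a-\psi(\psi(\theta))\|\le4r$. Since $\psi(\psi(\theta))=\theta/\sqrt{1+2\|\theta\|^2}$, we obtain $\langle a,\theta\rangle\ge1/6$.

The translation changes field values by at most $2t<r$, and only within distance $\ell$ of $b$. Put $b'=a_{j-1}(x')$. By locality and Lemma 5(a), both $D'$ and $\langle\phi(b'),\phi(b)\rangle A_j(x')$ vanish unless $x'$ reads $\Theta_j$ within $\ell$ of $b$. There are at most $2K$ such queries, and they belong to $i$ or $i'$. For each of them, Taylor's theorem gives

$$\big\|D'+t\langle\phi(b'),\phi(b)\rangle A_j(x')a\big\|\le C\Lambda t^2.$$

Here we used Equation 6 and $d^7/h\le t^2$. Equation 6 also holds, up to a constant, after the translation, which changes $D\Theta_j$ by at most $Ch\sqrt p$.

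Substitution in Equation 7 yields

$$\mu\ge4\mu-2pt^2-\frac t{\varsigma^2}\big(S_{ij}(a)+S_{i'j}(a)\big)-\frac{CK\Lambda(\Lambda+\sigma_0)t^2}{\varsigma^2}.$$

If the two statistics summed to at most $3\bar S$, division by $\mu$ would give $3\le C(\sqrt\chi+\chi)$. This is false for small $\chi$. ∎

### One Level per Round

With probability at least $0.84$, the conclusions of Lemmas 5–7 all hold. On this event, we prove the following by induction for $1\le j\le J$.

> $(\mathrm I_j)$ In rounds up to $j-1$, points at which different workers read $\Theta_j$ are more than $3K\ell$ apart.

The statement $(\mathrm I_1)$ is vacuous. Assume $(\mathrm I_j)$, and let a query $x$ of worker $i$ complete level $j$ in a round at most $j$.

Its cluster involves at most one other worker. Otherwise, take a shortest path in the cluster joining points of two distinct workers other than $i$. Its interior points belong to $i$, so its length is at most $(K+1)\ell$. Its endpoints were read in rounds up to $j-1$, contradicting $(\mathrm I_j)$.

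Lemmas 6 and 7 now give

$$S_{ij}(a_j(x))>2\bar S.\tag{8}$$

The function $S_{ij}$ is $2K\Lambda\sigma_0$-Lipschitz, and $8K^2\Lambda\sigma_0\ell\le\bar S$ by the choice of $h$. Comparing Equation 8 with Lemma 6 shows that

$$\|a_j(x)-a_j(x')\|>4K\ell\tag{9}$$

for every query $x'$ of another worker that codes level $j$.

For $j<J$, consider the reads of $\Theta_{j+1}$ in rounds up to $j$, in time order. We claim that a read by a worker's $s$-th query lies within $(s-1)\ell$ of a label with which that worker has completed level $j$. This is immediate if the query itself completes level $j$. Otherwise, the read lies within $\ell$ of an earlier read. By induction and Equation 9, the earlier read belongs to the same worker, which proves the claim. The claim and Equation 9 imply $(\mathrm I_{j+1})$.

Finally, suppose that $R+1\le J$. If the output satisfied Equation 4, it would complete level $J$ by Lemma 4. Equation 8 would then give $0=S_{0J}>2\bar S$, which is impossible. So the success probability, averaged over regular fields, is at most $0.16/0.99<1/2$. Some admissible loss therefore defeats the protocol. Hence $R\ge J$. ∎

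## Appendix B: Proof of Theorem 2

We use the units $Q=\epsilon=1$. By Cauchy–Schwarz, every local path has length at most $\sqrt{\vartheta\delta}=\varrho$. Every contribution thus has norm at most $3\varrho/\sqrt N$. Lemma 1 gives the bound on $\beta$, and $K=R\tau B$ gives the budget.

**Workers rarely settle at a saddle.** Suppose that $H=\nabla^2F(z)$ has smallest eigenvalue at most $-1/2$, with unit eigenvector $e$. Fix all of a worker's batch errors except the component $X$ of the first error along $e$.

Suppose that two values $X,X'$ both lead to settling. The difference $y_t$ between the two runs satisfies

$$y_1=-\eta(X-X')e,\qquad y_{t+1}=(I-\eta H-\eta E_t)y_t,\qquad\|E_t\|\le\varrho.$$

The norm $\lambda=\|I-\eta H\|\ge1+\eta/2$ is attained at $e$. Expanding the product gives

$$\|y_\tau-\lambda^{\tau-1}y_1\|\le\big(\exp(\vartheta\varrho)-1\big)\lambda^{\tau-1}\|y_1\|\le\tfrac12\lambda^{\tau-1}\|y_1\|.$$

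Since $\|y_\tau\|\le2\varrho$, we get $|X-X'|\le C\kappa\exp(-\vartheta/3)$. As $X\sim\mathcal N(0,\nu^2/(Bd))$, the worker settles with probability at most $C\kappa\sqrt{Bd}\exp(-\vartheta/3)/\nu$.

Call a round *good* if all of the following hold:

- every batch error has norm at most $\delta/(4\varrho)$;
- the second and third components of the server noise have norm at most $\varrho/(10\kappa)$;
- no worker settles if $\lambda_{\min}(H)\le-1/2$.

A centered Gaussian vector with mean squared norm $s^2$ exceeds norm $u$ with probability at most $2e^{-u^2/(4s^2)}$. Together with the preceding estimate and $\vartheta\ge C\iota$, this shows that all rounds are good with probability at least $0.99$.

**A good round that stops is correct.** A settled worker has $\min_t\|g_t\|^2\le\delta/\vartheta$, so $\|\nabla F(z+s_i)\|\le1/4$. The true settled fraction is within $1/(10\kappa)$ of $\hat\pi\ge1/2$. In particular, some worker has settled, so $H\succeq-I/2$.

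Let $\bar s$ be the mean displacement of the settled workers. Expanding the gradient at $z$ gives $\|\nabla F(z+\bar s)\|\le1/4+\varrho^2$. Also, $\|s'/\hat\pi-\bar s\|\le\varrho/\kappa$. The output therefore has gradient norm at most $1/4+\varrho^2+\varrho\le1$, and its Hessian is at least $-(1/2+2\varrho)I\succeq-I$.

**A good round that continues makes progress.** For an expired worker, smoothness gives

$$F(z+s_i)-F(z)\le-\frac12\sum_t\eta_t\|g_t\|^2+\frac\delta{4\varrho}\sum_t\eta_t\|g_t\|\le-\frac\delta4.$$

At least $0.4N$ workers have expired. Let $\tilde s_i=s_i$ for these workers and $\tilde s_i=0$ for the others. Write $\tilde s$ for the mean of the $\tilde s_i$.

Condition on the local runs and on the last two components of the server noise. These determine whether the round is good and continues. The signs and the first noise component remain fresh. The vector

$$\hat s=\sum_iw_i\tilde s_i=\tilde s+\frac1{\sqrt N}\sum_i\omega_i(\tilde s_i-\tilde s)$$

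has the same mean and second-moment matrix as a uniformly chosen $\tilde s_i$. The fourth moment of the signed sum is at most $3\varrho^4$, so $\mathbb E\|\hat s\|^3\le C\varrho^3$. Second-order Taylor expansion at $z$, with smoothness for the added noise, gives

$$\mathbb EF(z+s)\le\frac1N\sum_iF(z+\tilde s_i)+C\varrho^3+\frac{\kappa v^2}2\le F(z)-\frac\delta{20}.$$

The last step uses $\varrho^3=c_0\delta$ and $\kappa v^2\le\delta/\vartheta$.

The total decrease is at most $T$. Telescoping up to the first round that stops or is not good shows that all $R$ rounds are good and continue with probability at most $20T/(\delta R)\le0.1$. The success probability is therefore at least $0.89$. ∎

## Appendix C: Proof of Theorem 3

Again take $Q=\epsilon=1$. We use correlated sampling (Angel and Spinka 2019): from one shared seed, one can sample any density on $\mathbb R^d$ so that the samples for $P$ and $P'$ differ with probability at most $2\,\mathrm{TV}(P,P')$.

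Each worker simulates Algorithm 1 with one worker and noise level 1. It takes all internal randomness from the shared seed. This simulation needs $k=\tilde O(T\kappa)$ oracle calls. To answer a call at $x$, the worker averages $B'=\lceil10^4k^2d\nu^2\rceil$ real answers into $\hat g$. It then draws from $\mathcal N(\hat g,I/d)$ by correlated sampling, using a fresh part of the seed.

Compare this with a reference run that uses the same seed and samples from $\mathcal N(\nabla F(x),I/d)$. By Theorem 2, the reference run succeeds with probability at least $0.89$. While the two runs agree, the next call separates them with probability at most

$$\sqrt d\;\mathbb E\|\hat g-\nabla F(x)\|\le\nu\sqrt{d/B'}\le\frac1{100k}.$$

Each worker thus reproduces the reference output with probability at least $0.99$. By Markov's inequality, at least $0.9N$ workers do so with probability at least $0.9$.

The server uses a noisy threshold, following Dwork and Lei (2009). Let $n^*$ be the multiplicity of the most frequent output. The server releases that output if $n^*$ plus a standard Laplace variable is at least $0.7N$. Otherwise it returns $0$. For $N\ge50$, the overall success probability is at least $0.89-0.1-0.01>3/4$.

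Changing one worker changes $n^*$ by at most 1, so the decision to release is $1$-differentially private. If the most frequent output also changes, then $n^*\le N/2+1$. A release then has probability at most $\frac12e^{1-0.2N}\le1/(10N)$. The protocol is therefore $1$-stable, and it uses $K=kB'=\tilde O(T\kappa+dT^3\kappa^3\nu^2)$ queries per worker. ∎
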